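# How Many Eigenvectors per Slice Does Multi-Slice Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-slice clustering replaces each slice of a 3-order tensor by its top eigenpair. Below the spectral threshold $\theta=1$, a signal slice has no outlying eigenvalue and its eigenvectors are nearly orthogonal to the signal. We show that a few of these eigenvectors nevertheless determine the cluster exactly, and we find how many. If $k$ eigenvectors are kept from each of $m$ slices, exact recovery has a sharp transition at $kI(\theta)=\log m$, where $I$ is an explicit Chernoff information. Above it, a spectral algorithm succeeds. Below it, every procedure based on these eigenvectors fails. For a cubic tensor, four eigenvectors per slice are enough to go below the critical window of the spectral transition, and three are not.

## 1 Introduction

Suppose that each of $m$ individuals is described by a table of features against times. The tables are the slices of a 3-order tensor, and we want to find the individuals whose tables share a common pattern.

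Feizi et al. [15] studied spectral methods for such problems when the cluster sizes are known. Andriantsiory et al. [4] removed this input with multi-slice clustering (MSC), which compares slices through their top eigenpairs. They later extended it to several clusters [6] and to several eigenvectors per slice [5]. A related idea appears in the distributed principal component analysis of Fan et al. [14], where each machine sends its leading eigenvectors to a server.

The known guarantees for these methods require each slice to reveal the signal on its own. This happens above the Baik–Ben Arous–Péché (BBP) threshold [8, 10]. Below it, Baharav et al. [7] and Li et al. [16] show that local eigenvectors lose the signal when the dimension grows with the number of matrices fixed. However, Bloemendal et al. [13] discovered that eigenvectors near the spectral edge keep a bias towards a subcritical spike, on the scale $1/n$ for the squared overlap. A tensor has many slices, so this bias might be pooled and then used to classify the slices themselves.

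In this paper, we ask how many eigenvectors per slice are needed to classify every slice correctly when all of them are subcritical. We determine the answer with its sharp constant, for every $k=o(n)$. The algorithm that attains it needs neither the cluster size, nor the signal strength, nor the noise level. The lower bound holds even for procedures that are told the signal direction.

Section 2 states the problem. Section 3 presents the algorithm and the theorems, and Section 4 compares them with earlier results. Section 5 concludes. The proofs are in the supplementary material that follows the references.

## 2 Problem formulation

**Notation –** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. Limits are taken as $n\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

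As in [4], let
$$\mathcal T=\gamma\,\mathbf w\otimes\mathbf u\otimes\mathbf v+\mathcal Z\in\mathbb R^{m\times p\times n},$$
where $\mathbf w,\mathbf u,\mathbf v$ are unit vectors and all entries of $\mathcal Z$ are independent standard Gaussians. The tricluster consists of the supports of the three vectors. We treat the first mode, the others being symmetric. Its cluster is $J=\operatorname{supp}\mathbf w$, of size $l$. Its slices and their strengths are
$$T_i=\gamma w_i\,\mathbf u\mathbf v^t+Z_i,\qquad \theta_i=\frac{\gamma^2w_i^2}{\sqrt{pn}} .$$
The BBP threshold is $\theta_i=1$, and its critical window has width $n^{-1/3}$.

**Definition 2.1 ($k$-summary).** The $k$-summary of slice $i$ is the $n\times k$ matrix $V_i$ of the $k$ leading unit eigenvectors of $T_i^tT_i$, in order, each with a random sign. We put $P_i=V_iV_i^t$.

**Definition 2.2 (Exact recovery).** An estimator $\hat J$ achieves exact recovery if $\mathbb P(\hat J=J)\to1$.

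All parameters may depend on $n$. Throughout, we assume that:

- $y=n/p$ stays in a compact subset of $(0,\infty)$;
- $cn\le m\le n^C$, and $l/m$ stays in a compact subset of $(0,1)$;
- $1\le k=o(n)$.

## 3 Method

**Multi-slice clustering with $k$ eigenvectors –** For $0<\theta<1$, set
$$\delta=1-\theta,\qquad \kappa=\frac{1+\theta\sqrt y}{\delta^2},\qquad x_*=\frac{\kappa\log\kappa}{\kappa-1},\qquad h(x)=\frac{x-1-\log x}{2}.$$

**Definition 3.1 (Information per eigenvector).** We define $I(\theta)=h(x_*)=h(x_*/\kappa)$.

This is the Chernoff information between $\mathcal N(0,1)$ and $\mathcal N(0,\kappa)$. It increases continuously from $0$ to $\infty$, with
$$I(\theta)\sim\frac{(2+\sqrt y)^2\theta^2}{16}\quad(\theta\to0),\qquad I(\theta)=\log\frac1\delta+O\Big(\log\log\frac1\delta\Big)\quad(\theta\to1).\tag{1}$$

The strategy is as follows. For a noise slice, $n\|P_i\mathbf v\|^2$ is approximately $\chi^2_k$. We prove that for a slice of strength $\theta$ it behaves like $\kappa\chi^2_k$, even in events of probability $1/m$. The direction $\mathbf v$ is unknown, but it can be estimated from the sum of the other projectors, the aggregate used in [14].

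> **Algorithm 1**
>
> **Input:** the slices $T_1,\dots,T_m$ and an integer $k$.
> 1. For each $i$, compute $V_i$ and discard the slice.
> 2. For each $i$, compute a top unit eigenvector $\hat{\mathbf v}_i$ of $\sum_{j\ne i}P_j$, and set $d_i=\frac nk\|V_i^t\hat{\mathbf v}_i\|^2$.
> 3. Let $\tau>1$ solve $kh(\tau)=\log m+\log\log m$.
>
> **Output:** $\hat J=\{i:d_i>\tau\}$.

Like the marginal sums of MSC, the scores $d_i$ depend only on inner products between the retained eigenvectors. Here the signs of these inner products are kept.

**Theorem 3.1.** Fix $\varepsilon>0$. Let $0<\theta\le1-n^{-1/3+\varepsilon}$ and suppose that
$$kI(\theta)\ge(1+\varepsilon)\log m .$$
If $\theta_i\ge\theta$ for all $i\in J$, then Algorithm 1 achieves exact recovery.

*Proof.* See Section D.2.

The strengths $\theta_i$ may be unequal, and some may exceed 1. The proof also allows each slice to have its own left vector $\mathbf u$ and to be multiplied by its own unknown nonzero factor.

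**Theorem 3.2.** Fix $\varepsilon>0$ and let $0<\theta\le1-n^{-1/3+\varepsilon}$. Let $J$ be uniform among the $l$-subsets of $[m]$, with $\theta_i=\theta$ on $J$.

(a) If $kI(\theta)\le(1-\varepsilon)\log m$, then $\mathbb P(\hat J=J)\to0$ for every estimator based on $V_1,\dots,V_m$, even one that knows $\mathbf u,\mathbf v,\theta$ and $l$.

(b) If $kI(\theta)+\frac12\log\frac1\delta\le(1-\varepsilon)\log m$, the same holds when the estimator also receives all eigenvalues of all slices.

*Proof.* See Section D.3.

When $k\to\infty$, the condition in (a) forces $\log(1/\delta)=o(\log m)$. The eigenvalues then do not move the transition.

**Corollary 3.3.** Let $m=p=n$ and $\theta_i=\theta<1$ on $J$. Exact recovery from the $k$-summaries behaves as follows.

1. For $k\le3$, it is impossible whenever $1-\theta\ge n^{-1/3+\varepsilon}$.
2. For fixed $k\ge4$, it is possible if $1-\theta\le n^{-1/k-\varepsilon}$ and impossible if $1-\theta\ge n^{-1/k+\varepsilon}$.
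3. For fixed $\theta$, the transition is at $k=(1+o(1))\log n/I(\theta)$.
4. For $\log n\ll k\ll n$, the transition is at $\theta=(\frac43+o(1))\sqrt{(\log n)/k}$.

*Proof.* Insert (1) in the two theorems. In the positive part of item 2, apply Theorem 3.1 with the lower bound $1-n^{-1/k-\varepsilon'}$ on the strengths, for a small $\varepsilon'>0$. ∎

If the hypotheses of Theorem 3.1 hold in all three modes, three runs of the algorithm return the whole tricluster.

**Computational complexity –** For $m\asymp n$, the algorithm solves $2m$ eigenproblems of size $n$, at a total cost $O(n^4)$. Step 1 treats the slices separately and retains only $mnk$ numbers.

## 4 Comparison with existing methods

The comparisons below are theoretical; we report no simulations. For square slices and fixed $\theta$, the number of eigenvectors needed is asymptotically $\log m/I(\theta)$, with these constants.

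| $\theta$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $1/I(\theta)$ | 171 | 25.3 | 5.20 | 1.65 | 0.77 |

The separation theorem of [4] assumes a top eigenvalue of order at least $m$ times the noise edge, that is, $\theta\ge cm$. The method of [5] chooses $k$ from a drop in the scree plot. A subcritical slice has no outlier to create such a drop, and our theorems provide a rule in this regime. There is no conflict with the negative results of [7, 16], because our number of slices grows with the dimension.

The closest result is Theorem 2.20 of [13], for spiked covariance matrices. It gives the limit law $\kappa\chi^2_1$ for one rescaled squared overlap, so the constant $\kappa$ is due to that work. A limit law does not control errors of probability $1/m$. Our theorems require the joint behaviour of up to $o(n)$ eigenvectors at that level, including near the critical window. Biroli and Guionnet [11] use a tilted joint law of eigenvalues and eigenvectors, as we do, but for deviations of the top eigenpair at speed $n$. The role of a Chernoff exponent in exact recovery is familiar from block models [1].

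Methods that use the whole tensor can estimate its factors from weaker signals. Unfolding works at $\gamma\asymp n^{3/4}$ [17, 9]; see [2] for the common subspace model. Item 4 of the corollary reads $\gamma\asymp n(\log n/k)^{1/4}$. It therefore describes the price of compressing the slices, from the BBP scale $n$ down to $n^{3/4+o(1)}$.

## 5 Conclusion and future work

Each leading eigenvector of a subcritical slice contributes $I(\theta)$ to the error exponent for classifying that slice. Exact recovery requires a total of $\log m$, and a simple variant of MSC attains this bound.

The lower bound concerns the right eigenvectors of the mode being clustered, which are the ones MSC computes. It would be interesting to add the left singular vectors. The critical window, small clusters, $k$ proportional to $n$ and non-Gaussian noise are also not settled here.

---

# Supplementary Material

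## A Notation and standard estimates

We may assume $\varepsilon\le1/10$, since decreasing $\varepsilon$ weakens the hypotheses. All $o(\cdot)$ terms are deterministic, except those written $o_{\mathbb P}$. We use three elementary facts.

**(F1)** The probability that $\chi^2_k/k$ lies beyond $x$ (above it if $x\ge1$, below it if $x\le1$) is between
$$\frac{c\,e^{-kh(x)}}{1+kh(x)}\quad\text{and}\quad e^{-kh(x)} .$$
The upper bound is Chernoff's. For the lower bound, Stirling's formula shows that $\log(\chi_k^2/k)$ has density $\asymp\sqrt k\,e^{-kh(x)}$ at $\log x$. This density changes by a bounded factor over an interval of length $1/(\sqrt k(1+kh(x)))$.

**(F2)** Let $P$ be a uniform rank-$k$ projector in $\mathbb R^d$ and $\mathbf x$ a fixed unit vector. Then $\|P\mathbf x\|^2$ is $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Its product with an independent $\chi^2_d$ is $\chi^2_k$, so by Jensen's inequality $d\|P\mathbf x\|^2$ is dominated by $\chi_k^2$ in the convex order. The variance and Chernoff bounds for $\chi^2$ variables therefore apply to it, and to sums of independent copies.

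**(F3)** Put $t=1-1/\kappa=\theta(2+\sqrt y-\theta)/(1+\theta\sqrt y)$. From the definitions,
$$t\asymp\theta,\qquad \kappa\asymp\delta^{-2},\qquad I(\theta)\asymp\theta\log(1/\delta)\ge\theta^2 .$$
For $x\in\{x_*,x_*/\kappa\}$ we have $\min(1,|\log x|)\asymp\theta$. Hence $x'=xe^{o(\theta)}$ lies on the same side of 1 as $x$, and $h(x')=(1+o(1))I(\theta)$. Finally, $h(1+s)\asymp\min(s,s^2)$ for $s>0$. So if $kI(\theta)\le2\log m$, then
$$k(x_*-1)\le C(\sqrt{k\log m}+\log m),$$
and the two sides have the same order when also $kI(\theta)\ge\log m$.

## B The likelihood of one slice

Let $T$ be a slice of strength $\theta$, with law $\mathbb P_\theta$. Put $\beta=\theta\sqrt y$, so that its signal has norm $\sqrt{\beta p}$. Let $S=T^tT/p$ have eigenvalues $\Lambda=(\lambda_1\ge\dots\ge\lambda_n)$ and eigenvectors $\mathbf v_j$. Their signs, and the basis of the kernel, are chosen at random. Define
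$$a_j=\langle\mathbf v_j,\mathbf v\rangle,\qquad r=\mathbf v^tS\mathbf v=\sum_j\lambda_ja_j^2,\qquad M_K=\sum_{j\le K}a_j^2,\qquad q=M_k .$$

The law of $S$ does not depend on $\mathbf u$, so we take $\mathbf u$ uniform on the sphere. Then
$$TT^t/p=W+r\,\mathbf e\mathbf e^t,\qquad \mathbf e=T\mathbf v/\|T\mathbf v\|,\qquad W=Z'Z'^t/p .$$
Here $Z'$ is a $p\times(n-1)$ standard Gaussian matrix, $\mathbf e$ is uniform, and $pr$ is noncentral $\chi^2_p$ with noncentrality $\beta p$. These three are independent. In particular, for $\theta\le1$,
$$|r-1-\beta|\le n^{-0.45}\quad\text{w.o.p.}\tag{2}$$

**Lemma 1.** The variable $q$ is stochastically nondecreasing in $\theta\in[0,\infty)$.

*Proof.* Fix $W$ and $\mathbf e$. We have
$$\lambda_1\cdots\lambda_k=\max_U\det\big(U^t(W+r\mathbf e\mathbf e^t)U\big),$$
over $p\times k$ matrices $U$ with orthonormal columns. Each determinant is affine in $r$ with nonnegative coefficients. Thus $\sum_{j\le k}\log\lambda_j$ is convex in $\log r$.

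If $\mathbf u_j$ is the $j$-th left singular vector of $T$, then $d\lambda_j/dr=\langle\mathbf u_j,\mathbf e\rangle^2=\lambda_ja_j^2/r$. The derivative of this convex function is therefore $q$. So $q$ is nondecreasing in $r$, and $r$ is stochastically increasing in $\theta$. ∎

For $k<K\le n$, write
$$(a_1,\dots,a_k)=\sqrt q\,\omega,\qquad(a_{k+1},\dots,a_K)=\sqrt{M_K-q}\,\omega',$$
with unit vectors $\omega,\omega'$. Let $\mathcal H_K$ be the $\sigma$-field generated by $\Lambda,\omega,\omega'$ and $a_{K+1},\dots,a_n$. Put
$$A=\sum_{j\le k}\lambda_j\omega_j^2,\qquad R=\sum_{k<j\le K}\lambda_j\omega_j'^2 .$$
Then $0\le A-R\le\lambda_1-\lambda_K$ and $r=r_0+q(A-R)$, where $r_0$ is $\mathcal H_K$-measurable. For $K=n$ we have $M_K=1$ and $r_0=R$.

**Lemma 2.** Let $0<\theta<1$.

(i) The law of $(\Lambda,\mathbf v_1,\dots,\mathbf v_n)$ under $\mathbb P_\theta$ has a density $\Phi(r)$ with respect to $\mathbb P_0$. Uniformly in $r>0$,
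$$\psi(r):=\frac{\Phi'(r)}{\Phi(r)}=(1+O(1/p))\,\frac{p\beta}{1+\sqrt{1+4\beta r}} .\tag{3}$$
In particular, $0<\psi\le Cn\theta$.

(ii) Given $\mathcal H_K$, the density of $q$ under $\mathbb P_\theta$ is proportional to
$$q^{k/2-1}(M_K-q)^{(K-k)/2-1}\,\Phi\big(r_0+q(A-R)\big),\qquad0<q<M_K .$$

(iii) The likelihood ratio of $\Lambda$ has second moment at most $\delta^{-1/2}$ under $\mathbb P_0$.

*Proof.* (i) Average the Gaussian likelihood ratio $\exp(\sqrt{\beta p}\,\mathbf u^tT\mathbf v-\beta p/2)$ over $\mathbf u$. The result is a constant times $s^{-\nu}\mathcal B_\nu(s)$, where $s=p\sqrt{\beta r}$, $\nu=p/2-1$, and $\mathcal B_\nu$ is the modified Bessel function of the first kind. Hence $\psi=\frac s{2r}\mathcal B_{\nu+1}(s)/\mathcal B_\nu(s)$. Formula (3) follows from the bounds of Amos [3], valid for $\nu\ge0$ and $s>0$:
$$\frac{s}{\nu+1+\sqrt{s^2+(\nu+1)^2}}\le\frac{\mathcal B_{\nu+1}(s)}{\mathcal B_\nu(s)}\le\frac s{\nu+\sqrt{s^2+\nu^2}} .$$

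(ii) Under $\mathbb P_0$, the vector $(a_j)$ is uniform on the sphere and independent of $\Lambda$. So $q/M_K$ is $\mathrm{Beta}(\frac k2,\frac{K-k}2)$ and independent of $\mathcal H_K$. Now apply (i).

(iii) This is the usual second moment bound for a subcritical spike; compare [18]. We may also take $\mathbf v$ uniform. With independent copies $\mathbf u',\mathbf v'$, the second moment is at most
$$\mathbb E\,e^{\beta p\langle\mathbf u,\mathbf u'\rangle\langle\mathbf v,\mathbf v'\rangle}\le\mathbb E\,e^{\beta^2p\langle\mathbf v,\mathbf v'\rangle^2/2}\le(1-\theta^2)^{-1/2}\le\delta^{-1/2}.$$
The second inequality uses (F2). ∎

## C The mass of the signal near the spectral edge

Let $\lambda_+=(1+\sqrt y)^2$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W$. Put
$$g(z)=\mathbf e^t(z-W)^{-1}\mathbf e,\qquad g_0(z)=\frac{z+1-y-\sqrt{(z+1-y)^2-4z}}{2z}.$$
Then $g_0(\lambda_+)=1/(1+\sqrt y)$, and $-g_0'(\lambda_++\eta)\asymp\eta^{-1/2}$ for $0<\eta\le2$.

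We use Theorems 2.10 and 2.5 and Remark 2.7 of [12], rescaled to our normalization. For every $\zeta>0$, w.o.p.,
$$|\mu_j-\bar\mu_j|\le n^{\zeta-2/3}j^{-1/3}\qquad(j\le\tfrac12\min(p,n-1)),\tag{4}$$
$$|g(\lambda_++\eta)-g_0(\lambda_++\eta)|\le n^{\zeta-1/2}\eta^{-1/4}\qquad(n^{\zeta-2/3}\le\eta\le1).\tag{5}$$
The $\bar\mu_j$ are the Marchenko–Pastur quantiles, which satisfy $\lambda_+-\bar\mu_j\asymp(j/n)^{2/3}$. We have replaced the ratio $(n-1)/p$ by $y$; the resulting change is smaller than the stated errors.

**Lemma 3.** Let $\delta\ge n^{-1/3+\varepsilon}$ and $K_0=\lceil n^\varepsilon\rceil$. Let $K_0\le K=o(n)$ and $\eta_K=(K/n)^{2/3}$. Under $\mathbb P_\theta$, w.o.p.:

(i) $|\lambda_j-\lambda_+|\le C\eta_K$ for $j\le K$;

(ii) $M_K\le CK/(n\delta^2)$;

(iii) if $K=K_0$, then also $M_K\ge cK/(n\delta^2)$.

*Proof.* Take $\zeta=\varepsilon/10$, and let $\eta=\alpha\eta_K$ for a fixed $\alpha>0$. By (4), $\mu_1<\lambda_++\eta$. The error in (5) is $o(\sqrt\eta)$. Also $1-(1+\beta)g_0(\lambda_+)=\delta\sqrt y/(1+\sqrt y)$. With (2), this gives
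$$1-rg(\lambda_++\eta)\asymp\delta+\sqrt\eta,\qquad g(\lambda_++\eta)-g(\lambda_++2\eta)\asymp\sqrt\eta .\tag{6}$$
For large $n$, the constants do not depend on $\alpha$.

Since $rg(\lambda_++\eta)<1$, we have $\lambda_1<\lambda_++\eta$. Interlacing gives $\lambda_{K+1}\le\mu_K\le\lambda_K$, and (4) gives $\lambda_+-\mu_K\asymp\eta_K$. This proves (i).

By the Schur complement formula,
$$1+\sum_j\frac{\lambda_ja_j^2}{z-\lambda_j}=z\,\mathbf v^t(z-S)^{-1}\mathbf v=\frac1{1-rg(z)} .$$
Subtract this identity at $z=\lambda_++2\eta$ from the one at $z=\lambda_++\eta$, and use (6):
$$D(\eta):=\sum_j\frac{\lambda_ja_j^2}{(\lambda_++\eta-\lambda_j)(\lambda_++2\eta-\lambda_j)}\asymp\frac1{\sqrt\eta\,(\delta+\sqrt\eta)^2}.$$
All terms are nonnegative. By (i), $M_K\le C\eta_K^2D(\eta_K)\le C\eta_K^{3/2}\delta^{-2}$, which is (ii).

For (iii), note that $\eta_K\le\delta^2$, and take $\alpha<1$. For $j>K$ we have $\lambda_+-\lambda_j\ge c\eta_K$. The $j$-th term of $D(\eta)$ is then at most $C$ times that of $D(\eta_K)$, with $C$ independent of $\alpha$. So the terms $j\le K$ of $D(\eta)$ add up to at least
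$$D(\eta)-CD(\eta_K)\ge(c\alpha^{-1/2}-C')\,\eta_K^{-1/2}\delta^{-2}.$$
Fix $\alpha$ so that the bracket is at least 1. Since $\lambda_1<\lambda_++\eta/2$, each of these terms is at most $Ca_j^2/\eta^2$. Therefore $M_K\ge c\eta_K^{3/2}\delta^{-2}$. ∎

## D Proofs of theorems

### D.1 Fundamental lemma on the overlap tails

**Lemma 4.** Let $0<\theta\le1-n^{-1/3+\varepsilon}$ and $L:=kI(\theta)\le2\log m$. Put $q_*=kx_*/n$.

(i) $\mathbb P_0(q>q_*)\ge e^{-L}m^{-o(1)}$.

(ii) There are a $\sigma$-field $\mathcal H\supset\sigma(\Lambda)$ and an event $\mathcal G\in\mathcal H$, holding w.o.p. under $\mathbb P_\theta$, on which
$$\lambda_1-\lambda_k=o(1)\qquad\text{and}\qquad\mathbb P_\theta(q\le q_*\mid\mathcal H)\ge e^{-L}m^{-o(1)}.$$

(iii) If $L\ge\log m$, then $\mathbb P_\theta(q\le q_*)\le e^{-L}m^{o(1)}$.

*Proof.* Put $Y=(n-k)q/(k(1-q))$. Under $\mathbb P_0$, it has the law of the Fisher ratio
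$$F=\frac{\chi^2_k/k}{\chi^2_{n-k}/(n-k)}$$
of independent variables. The value $q_*$ corresponds to $Y_*=x_*(n-k)/(n-kx_*)$, and $Y_*=x_*e^{o(\theta)}$ by (F3). The denominator of $F$ lies on each side of 1 with probability at least $c$. So (i) follows from (F1) and (F3).

For the remaining claims we distinguish two cases, passing to subsequences if necessary.

*Case 1: $\delta\ge n^{-1/5}$.* If $k>K_0$, the bound on $L$ forces $\delta\to1$. Thus $K=\max(k,K_0)$ always satisfies $K/n=o(\delta^4)$. By Lemma 3, w.o.p. $q=o(\delta^2)$ and
$$\lambda_1=\lambda_++o(\delta^2),\qquad\lambda_k=\lambda_++o(\delta^2).\tag{7}$$
Take $\mathcal H=\mathcal H_n$, with the corresponding $A$ and $R$. Since $R=r-q(A-R)$, estimate (2) gives, w.o.p.,
$$R=1+\beta+o(\delta^2).\tag{8}$$
Let $\mathcal G\in\mathcal H$ be the event on which (7) and (8) hold.

By Lemma 2(ii), the conditional density of $q$ relative to its law under $\mathbb P_0$ has logarithmic derivative
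$$\sigma(q)=(A-R)\,\psi\big(R+q(A-R)\big).$$
At $r=1+\beta$, the main term of (3) is $p\beta/(2(1+\beta))$. A direct calculation gives
$$(\lambda_+-1-\beta)\,\frac{p\beta}{2(1+\beta)}=\frac{nt}2 .$$

Set $q_1=10\kappa k/n$, so that $q_*\le q_1=o(\delta^2)$. The main term of (3) is decreasing in $r$, and $\lambda_+-1-\beta\ge c$. Hence there are deterministic $t^\pm=(1\pm o(\delta^2))t$, with $t^-\le t\le t^+$, such that on $\mathcal G$
$$\sigma\le\frac{nt^+}2\ \text{ on }[0,1],\qquad\sigma\ge\frac{nt^-}{2(1-q_1)}\ \text{ on }[0,q_1].\tag{9}$$
Since $1-t\asymp\delta^2$ and $t\asymp\theta$, the numbers $\kappa^\pm=1/(1-t^\pm)$ equal $\kappa e^{o(\theta)}$.

Now consider the law of $q$ for which $Y=\kappa^\pm F$. Its density relative to the law under $\mathbb P_0$ is proportional to $(1-t^\pm q)^{-n/2}$. The logarithmic derivative of this density lies between $nt^\pm/2$ and $nt^\pm/(2(1-q))$. So (9) gives a monotone likelihood ratio comparison with the first law on $[0,1]$, and with the second on $[0,q_1]$.

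The second law gives $[0,q_1]$ mass at least $\mathbb P(F\le5)\ge1/2$. We conclude that on $\mathcal G$
$$\mathbb P(F\le Y_*/\kappa^+)\le\mathbb P_\theta(q\le q_*\mid\mathcal H)\le2\,\mathbb P(F\le Y_*/\kappa^-).$$

Both cut-offs equal $(x_*/\kappa)e^{o(\theta)}$. The left inequality gives (ii), by the argument used for (i). If $L\ge\log m$, then $\theta^2\ge c\min(1,(\log m)/k)\gg(\log m)/n$. The denominator of $F$ is then $e^{o(\theta)}$ outside an event of probability $m^{-3}$. The right inequality, (F1) and (F3) give (iii).

*Case 2: $\delta<n^{-1/5}$.* Now $k$ is bounded, $x_*\asymp\log n$, and $e^{-L}=\delta^km^{o(1)}$ by (1). Take $K=K_0$ and $\mathcal H=\mathcal H_K$. Let $\mathcal G$ be the event on which the conclusions of Lemma 3 hold.

As $q$ ranges over $[0,M_K]$, the logarithm of the factor $\Phi$ in Lemma 2(ii) varies by at most
$$CnM_K(\lambda_1-\lambda_K)\le CK\eta_K\delta^{-2}\le Cn^{-\varepsilon/3}.$$
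So the conditional density of $q/M_K$ is within a factor $1+o(1)$ of the $\mathrm{Beta}(\frac k2,\frac{K-k}2)$ density. For bounded $k$, this Beta law gives $[0,s]$ mass $\asymp(Ks)^{k/2}$ when $Ks\le1$. Since $Kq_*/M_K\asymp\delta^2x_*\to0$, we obtain on $\mathcal G$
$$\mathbb P_\theta(q\le q_*\mid\mathcal H)\asymp(\delta^2x_*)^{k/2}=e^{-L}m^{o(1)} .$$
This proves (ii) and (iii). ∎

### D.2 Proof of Theorem 3.1

By decreasing $\theta$, we may assume $kI(\theta)=(1+\varepsilon)\log m$. Put
$$q_i=\|P_i\mathbf v\|^2,\qquad\rho=m/n\ge c,\qquad N=k(x_*-1)\asymp\sqrt{k\log m}+\log m .$$
The $P_i$ are independent, and the law of each is invariant under the orthogonal maps that fix $\mathbf v$.

*Step 1: noise slices.* If $i\notin J$, then $P_i$ is uniform and independent of $\hat{\mathbf v}_i$. By (F2), $\mathbb P(d_i>\tau)\le1/(m\log m)$. Hence $\mathbb P(\hat J\not\subset J)\le1/\log m$.

*Step 2: the true overlaps.* Lemmas 1 and 4(iii) and a union bound show that, with probability tending to 1,
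$$nq_i-k>N\quad\text{for all }i\in J.\tag{10}$$

*Step 3: the direction.* Let $\Pi=\mathrm{Id}-\mathbf v\mathbf v^t$. In the decomposition $\mathbb R\mathbf v\oplus\mathbf v^\perp$, the matrix $\sum_jP_j$ has blocks
$$Q=\sum_jq_j,\qquad\mathbf b=\sum_j\Pi P_j\mathbf v,\qquad B=\sum_j\Pi P_j\Pi .$$
Put $\Gamma=Q-mk/n$. The noise slices contribute $O_{\mathbb P}(\sqrt{mk}/n)$ to $\Gamma$, by (F2). With (10), this gives $\Gamma\ge c\rho N$ with probability tending to 1.

Given the $q_j$, the terms of $\mathbf b$ are independent and symmetric, with squared norms $q_j(1-q_j)$. Since $N/\sqrt k\to\infty$,
$$\|\mathbf b\|^2=O_{\mathbb P}(Q)=O_{\mathbb P}(\Gamma+\rho k)=o_{\mathbb P}(\Gamma^2).$$

Let $P_j'$ be the projector onto the range of $\Pi P_j\Pi$. By invariance, it is a uniform rank-$k$ projector in $\mathbf v^\perp$, and $B\preceq\sum_jP_j'$. For a fixed unit $\mathbf x\in\mathbf v^\perp$, (F2) gives
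$$\Big|(n-1)\sum_j\|P_j'\mathbf x\|^2-mk\Big|\le C(\sqrt{mkn}+n)$$
outside an event of probability $2e^{-3n}$. A union bound over a $1/4$-net of size at most $9^n$ yields, w.o.p.,
$$\|B\|\le\frac{mk}{n-1}+C(\sqrt{\rho k}+1)=\frac{mk}n+o(\rho N).$$

Removing one $P_i$ changes $Q$ and $\mathbf b$ by at most 1 in norm, and can only decrease $B$. Write $\hat{\mathbf v}_i=\cos\phi_i\,\mathbf v+\sin\phi_i\,\boldsymbol\xi_i$, with a unit vector $\boldsymbol\xi_i\perp\mathbf v$. The corresponding eigenvalue is at least $Q-1$. Projecting the eigenvector equation on $\mathbf v^\perp$ gives
$$\max_i|\tan\phi_i|\le\frac{\|\mathbf b\|+1}{Q-1-\|B\|}=o_{\mathbb P}(1).$$

*Step 4: signal slices.* The vector $\boldsymbol\xi_i$ is independent of $P_i$. By invariance, we may treat it as uniform in $\mathbf v^\perp$ when computing the laws of $\langle P_i\mathbf v,\boldsymbol\xi_i\rangle$ and $\|P_i\boldsymbol\xi_i\|$ given $q_i$. The range of $P_i$ meets $\mathbf v^\perp$ in dimension at least $k-1$. So (F2) gives, outside an event of probability $O(m^{-2})$,
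$$n|\langle P_i\mathbf v,\boldsymbol\xi_i\rangle|\le C\sqrt{nq_i\log m},\qquad n\|P_i\boldsymbol\xi_i\|^2\ge k-CN .$$
Expanding $n\|P_i\hat{\mathbf v}_i\|^2$, we find
$$k(d_i-1)\ge\cos^2\phi_i\,(nq_i-k)-C|\sin\phi_i|\big(\sqrt{nq_i\log m}+N\big).$$
On the event (10), the last bracket is at most $C(nq_i-k)$. Therefore
$$\min_{i\in J}d_i\ge1+(1-o_{\mathbb P}(1))(x_*-1).$$

It remains to compare this with $\tau$. Let $\alpha^2=(1+\varepsilon/2)/(1+\varepsilon)$, with $0<\alpha<1$. Since $h(1+s)/s^2$ is decreasing,
$$kh\big(1+\alpha(x_*-1)\big)\ge\alpha^2kI(\theta)=(1+\varepsilon/2)\log m>kh(\tau).$$
So $\tau<1+\alpha(x_*-1)$, and $J\subset\hat J$ with probability tending to 1. ∎

### D.3 Proof of Theorem 3.2

For a statistic $X$ of one slice, let $\operatorname{aff}(X)$ be the total mass of the minimum of its laws under $\mathbb P_0$ and $\mathbb P_\theta$. Define $\operatorname{aff}(X\mid X')$ in the same way from the conditional laws. We use three properties.

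- **(A1)** If the likelihood ratio $f$ satisfies $\mathbb E_0f^2\le D$, then the affinity is $\mathbb E_\theta[1/\max(1,f)]\ge1/(1+D)$, by Jensen's inequality.
- **(A2)** If $\nu$ is the minimum of the two laws of $X'$, then $\operatorname{aff}(X',X)\ge\int\operatorname{aff}(X\mid X')\,d\nu$.
- **(A3)** If $f$ is a nondecreasing function of $q$, the affinity is at least $\min\{\mathbb P_0(q>q_*),\mathbb P_\theta(q\le q_*)\}$. Indeed, either $f\le1$ to the left of $q_*$, or $f\ge1$ to its right.

Let $\mathcal E$ be a constant in case (a), and $\mathcal E=\Lambda$ in case (b). In case (b), Lemma 2(iii) and (A1) give $\operatorname{aff}(\mathcal E)\ge\sqrt\delta/2$. Thus in both cases, with $L=kI(\theta)$,
$$\operatorname{aff}(\mathcal E)\,e^{-L}\ge\tfrac12m^{-1+\varepsilon}.\tag{11}$$
By Lemma 2(i) and invariance, the likelihood ratio of the observation $(\mathcal E,V)$ depends only on $(\mathcal E,q,\omega)$. We bound the affinity of this triple, using the decomposition of Section B with $K=n$.

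*Step 1: the total overlap $q$.* Given $\mathcal E$, the likelihood ratio of $q$ is proportional to an average of the functions $q\mapsto\Phi(R+q(A-R))$. The weights do not depend on $q$, and $A\ge R$, so it is nondecreasing.

The values of $\mathcal E$ for which $\mathbb P_\theta(\mathcal G\mid\mathcal E)<1/2$ have $\mathbb P_\theta$-probability at most $m^{-2}$. For all other values, Lemma 4 and (A3) give $\operatorname{aff}(q\mid\mathcal E)\ge e^{-L}m^{-o(1)}$. By (A2) and (11),
$$\operatorname{aff}(\mathcal E,q)\ge m^{-1+\varepsilon-o(1)}.\tag{12}$$

*Step 2: the direction $\omega$.* By (F2), we can choose $q_2=C(k+\log m)/n$ with $\mathbb P_0(q>q_2)\le m^{-2}$. Let $\mathcal G'\in\sigma(\Lambda)$ be the event $\lambda_1-\lambda_k=o(1)$ of Lemma 4(ii).

Given $(\Lambda,\omega',q)$, the vector $\omega$ is uniform under $\mathbb P_0$. Under $\mathbb P_\theta$, it has density $f\propto e^G$, where
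$$G(\omega)=\log\Phi\big(qA(\omega)+(1-q)R\big).$$
On $\mathcal G'\cap\{q\le q_2\}$, the bound $\psi\le Cn\theta$ shows that $G$ is Lipschitz with constant
$$\ell=Cn\theta q_2(\lambda_1-\lambda_k)=o\big(\theta(k+\log m)\big).$$
Jensen's inequality and concentration on the sphere give, for uniform $\omega$,
$$\mathbb Ef^2\le\mathbb Ee^{2(G-\mathbb EG)}\le\exp\big(C\min(\ell,\ell^2/k)\big)=m^{o(1)}.$$
For the last equality, use $\ell=o(\log m)$ if $k\le\log m$. Otherwise use $\ell^2/k=o(k\theta^2)=o(\log m)$, which follows from (F3).

By convexity, the same second moment bound holds for mixtures of such densities. So (A1) gives $\operatorname{aff}(\omega\mid\mathcal E,q)\ge m^{-o(1)}$ whenever $q\le q_2$ and $\mathbb P_\theta(\mathcal G'\mid\mathcal E,q)\ge1/2$. The excluded values have mass at most $2m^{-2}$ under the minimum of the two laws of $(\mathcal E,q)$. With (A2) and (12), we obtain for large $n$
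$$\pi:=\operatorname{aff}(\mathcal E,V)\ge m^{-1+\varepsilon/2}.$$

*Step 3: indistinguishable slices.* Each of the two laws of $(\mathcal E,V)$ is a mixture that gives weight $\pi$ to one common law. Generate the observations through these mixtures, and call a slice *ambiguous* if it is drawn from the common law. Tell the estimator which slices are ambiguous, and give it the labels of all the others.

Let $N_1$ and $N_0$ count the ambiguous slices inside and outside $J$. They are binomial with means $l\pi$ and $(m-l)\pi$, so both tend to infinity in probability. Given all this information, the labels of the ambiguous slices are uniform among the $\binom{N_0+N_1}{N_1}$ possible arrangements. Every estimator therefore satisfies
$$\mathbb P(\hat J=J)\le\mathbb E\binom{N_0+N_1}{N_1}^{-1}\longrightarrow0 .\qquad∎$$
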